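# Nearly Tight Bounds for Rounding MDP Saddle Points to Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give nearly tight bounds on the cost of turning an approximate saddle point of a Markov decision process (MDP) into a deterministic policy, addressing a question of Jin and Sidford (2020). Consider an MDP with $S$ states and horizon $H$, where $H$ is the mixing time bound in the average-reward case and $(1-\gamma)^{-1}$ in the discounted case. Given a solution with duality gap $\delta$, we show that finding a deterministic policy with loss about $\delta^{1/\kappa}$ requires $\Omega(SH/(\kappa\log\kappa))$ samples from a generative model, for all $\kappa$ from $2$ up to order $H$. This holds even if the primal solution is exactly optimal and the dual solution is exactly feasible. In particular, without samples, a gap of $2^{-\Omega(H)}$ can leave a loss of $0.99$. We match the bound up to the factor $\log\kappa$ with a rounding scheme based on random spanning forests. With $O(SH)$ samples, regardless of the accuracy and the number of actions, the scheme loses nothing in expectation, and this sample count is optimal up to a constant.

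## 1 Introduction

Primal-dual methods solve Markov decision processes (MDPs) in two stages. They first approximately solve a bilinear saddle-point problem and then round the solution to a policy. Jin and Sidford [8] carried this out with stochastic mirror descent (SMD) for both average-reward MDPs (AMDPs) and discounted MDPs (DMDPs). Their rounding lemmas turn any solution with duality gap $\delta$ into a policy with normalized loss $O(\delta)$, without the ergodicity condition of earlier work [15].

The resulting policies are randomized, and [8, Section 1.2] asks whether deterministic ones can be obtained directly. Two observations suggest that they can. If the gap is zero, it suffices to choose actions from the support of the dual solution. Under the ergodicity condition, drawing one action independently at each state increases the loss by at most the ergodicity parameter.

In this paper we show that in the generality of [8], every rounding that draws no samples needs an exponentially small gap. We then determine, up to a doubly logarithmic factor in the gap, how samples can be traded for accuracy. At one end of this trade-off is a lossless rounding, which makes the algorithms of [8] output deterministic policies with no change in their sample complexity bounds.

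### 1.1 Problem Setup

An MDP is a tuple $(\mathcal S,\mathcal A,P,r,\gamma)$ with the following components.

- $\mathcal S$ is a set of $S$ states, and $\mathcal A$ is a set of $A_{\rm tot}$ state-action pairs $(i,a)$.
- $P\in\mathbb R^{\mathcal A\times\mathcal S}$ contains the unknown transition probabilities $p_{ij}(a)$. A *sample* is one draw from a chosen row of $P$.
- $r\in[0,1]^{\mathcal A}$ is the known reward vector.
- $\gamma=1$ for an AMDP. A DMDP has $\gamma<1$ and a known initial distribution $q$.

All policies are stationary. We write $\pi$ for a randomized policy, $\sigma$ for a deterministic one, and $P^\pi$ for the induced transition matrix. For $c\in\mathbb R^{\mathcal A}$ we let $c^\pi_i=\sum_a\pi_i(a)c_{i,a}$. As in [8], we restrict attention to mixing AMDPs.

**Assumption A.** There is a known integer $t_{\rm mix}$ such that every policy $\pi$ has a stationary distribution $\nu^\pi$ with $\|e_i^\top(P^\pi)^{t_{\rm mix}}-(\nu^\pi)^\top\|_1\le1/2$ for all states $i$.

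The *horizon* is $H=t_{\rm mix}$ for an AMDP and $H=(1-\gamma)^{-1}$ for a DMDP. We assume $H\ge2$. For a DMDP we set $(\nu^\pi)^\top=(1-\gamma)q^\top(I-\gamma P^\pi)^{-1}$. In both cases the occupancy measure, value and loss of a policy are
$$
\mu^\pi_{i,a}=\nu^\pi_i\pi_i(a),\qquad J(\pi)=r^\top\mu^\pi,\qquad \mathrm{loss}(\pi)=J^*-J(\pi)\in[0,1],
$$
where $J^*=\max_\pi J(\pi)$.

Let $\hat I$ be the matrix whose row $(i,a)$ is $e_i^\top$. The saddle-point problem of [8] is
$$
\min_v\max_\mu\ f(v,\mu),\qquad f(v,\mu)=(1-\gamma)q^\top v+\mu^\top\big((\gamma P-\hat I)v+r\big).
$$
Here $\mu$ ranges over distributions on $\mathcal A$, and $v$ ranges over the box of radius $4H$ for AMDPs or $2H$ for DMDPs. The duality gap is $\mathrm{Gap}(v,\mu)=\max_{\mu'}f(v,\mu')-\min_{v'}f(v',\mu)$.

**Definition 1.** A *rounding procedure* receives everything about the MDP except $P$, together with a number $\delta$ and a pair $(v,\mu)$ with $\mathrm{Gap}(v,\mu)\le\delta$. It may use randomness and draw samples adaptively. It outputs a deterministic policy.

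### 1.2 Main Results

All three theorems hold for both mixing AMDPs and DMDPs. Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let*
$$
2\le\kappa\le cH,\qquad 0<\delta\le1/\kappa,\qquad S\ge c^{-1}\log(1/\delta)\log^2\kappa .
$$
*There is a family of MDPs with horizon $H$, at most $S$ states and at most two actions per state, and a pair $(v^*,\mu)$ with gap at most $\delta$ in every member. If a rounding procedure, given this pair, draws at most*
$$
\frac{c\,SH}{\kappa\log\kappa}
$$
*samples in expectation on every member, then its expected loss on some member is at least $\delta^{1/\kappa}-\delta$. Moreover, $v^*$ solves the Bellman equation exactly and $\mu$ is an exact occupancy measure.*

The two ends of the range of $\kappa$ give the following consequences.

- Take $\kappa=cH$ and $\delta=2^{-cH/100}$ with $H$ large. Then every sample-free rounding has loss at least $0.99$ on some MDP with $O(H\log^2H)$ states.
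- Take $\kappa$ constant. Then for any fixed $\alpha>0$, guaranteeing loss $O(\delta^\alpha)$ requires $\Omega(SH)$ samples.

Our upper bounds start from a randomized policy. This suffices because a pair with gap $\delta$ yields a policy with loss at most $\delta$ (Lemma 1).

**Theorem 2.** *Given any policy $\pi$, one can draw a deterministic policy $\sigma$ with $\mathbb E\mu^\sigma=\mu^\pi$, using at most $16SH$ samples in expectation. In particular, $\mathbb EJ(\sigma)=J(\pi)$ for every reward vector.*

**Theorem 3.** *Let $\kappa\ge2$ and $\delta>0$. Given a policy $\pi$ with $\mathrm{loss}(\pi)\le\delta$, one can draw a deterministic policy $\sigma$ with*
$$
\mathbb E\,\mathrm{loss}(\sigma)\le14\,\delta^{1/\kappa},
$$
*using at most $3SH/\kappa$ samples in expectation. If $\kappa\ge3H$, drawing the actions $\sigma(i)\sim\pi_i$ independently achieves this loss with no samples.*

Both theorems use Algorithm 1, which is model-free and stores $O(S)$ words. Theorem 2 shows that the $\widetilde O(t_{\rm mix}^2A_{\rm tot}\epsilon^{-2})$ and $\widetilde O((1-\gamma)^{-4}A_{\rm tot}\epsilon^{-2})$ guarantees of [8] hold with deterministic output. For the constrained MDPs of [8, Section 5], it samples from a mixture of deterministic policies with the same expected value as $\pi$ for every constraint.

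> **Algorithm 1:** $\mathrm{Forest}(\pi,z)$
>
> **Input:** A policy $\pi$ and a continuation probability $z\in(0,1)$.
>
> 1. Set $F\leftarrow\{\bot\}$, where $\bot$ is an auxiliary vertex.
> 2. While some state $s$ is not in $F$:
>    - Set $i\leftarrow s$. Until $i\in F$, repeat the following, overwriting old values. Draw $\sigma(i)\sim\pi_i$. With probability $z$, sample $\mathrm{next}(i)$ from row $(i,\sigma(i))$ of $P$; otherwise set $\mathrm{next}(i)\leftarrow\bot$. Set $i\leftarrow\mathrm{next}(i)$.
>    - Follow the pointers $\mathrm{next}$ from $s$ to $F$, and add the states on this path to $F$.
> 3. **Return** $\sigma$.

| Method | Output | Samples | Expected loss |
|---|---|---|---|
| Normalizing $\mu$ [8] | randomized | $0$ | $O(\delta)$ |
| Independent draws (Theorem 3) | deterministic | $0$ | $O(\delta^{1/(3H)})$ |
| Random forest (Theorem 3) | deterministic | $3SH/\kappa$ | $O(\delta^{1/\kappa})$ |
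| Lossless rounding (Theorem 2) | deterministic | $16SH$ | $\le\delta$ |
| **Any procedure** (Theorem 1) | deterministic | $cSH/(\kappa\log\kappa)$ | $\ge\delta^{1/\kappa}-\delta$ |

**Table 1: Rounding a solution with duality gap $\delta$.**

The bounds differ by a factor of $\log\kappa$, which is $O(\log\log(1/\delta))$ whenever $\delta^{1/\kappa}\le1/2$. We also note the scope of Theorem 1. Like the rounding lemmas of [8], it concerns procedures that rely only on the gap. It does not rule out that the iterates of a particular solver are easier to round.

### 1.3 Technique Overview

Consider a state with two actions that usually leave it unchanged, one of which exits much faster than the other. Under the uniform policy the fast action decides almost every exit. If we fix one action at random, each is equally likely to decide the exit. Identifying the fast action costs about as many samples as the state's holding time.

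We place many such states on a route to an absorbing trap, so that this discrepancy compounds. A single holding time does not give the right bound, since a procedure could spend its whole budget on blocking a short stretch of the route. We therefore use a grid whose rows have geometrically increasing holding times. The walk passes a blocked cell by climbing to a slower row and then descends again. The total delay caused by any set of blocked cells is then at most proportional to the cost of blocking them.

For the upper bounds, we draw $\sigma$ with probability proportional to $\det(I-zP^\sigma)\prod_i\pi_i(\sigma(i))$. By Cramer's rule, this preserves all $z$-discounted values in expectation. Wilson's algorithm samples this law without learning $P$. A smaller $z$ needs fewer samples and controls a shorter horizon, which gives the trade-off.

### 1.4 Related Work

#### 1.4.1 On Solving MDPs and Rounding Policies

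Stochastic primal-dual methods for MDPs were developed in [5, 6, 8, 14, 15], and their general guarantees are for randomized policies. Chen and Wang [5] also round to the nearest deterministic policy, with a guarantee that depends on the smallest action gap. Wang [15] assumes an ergodicity condition that implies $\nu^\sigma\le\tau\nu^\pi$ for all $\sigma$ and $\pi$. Under it, equation (2) below shows that independent draws increase the expected loss by at most a factor $\tau$.

The optimal sample complexity of solving a mixing AMDP from scratch is now known to be $\widetilde\Theta(t_{\rm mix}A_{\rm tot}\epsilon^{-2})$ [9, 16]; see [18, 19] for refinements. Model-based methods attain this rate with deterministic output. Our question concerns converting a given solution, for which we know of no earlier sample lower bound.

When the model is known, randomized policies can be split into mixtures of deterministic ones; see Feinberg and Rothblum [7] and the related formulas of Ortner [10]. The combination of Cramer's rule and multilinearity in Lemma 5 was used for stochastic games by Attia and Oliu-Barton [2].

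#### 1.4.2 On Random Spanning Trees and Random Environments

Algorithm 1 is Wilson's algorithm [17] on a graph whose edges are labeled by actions. The device of aborting at a second root, used in Section 5.1, is also from [17] and Propp and Wilson [11]. Avena and Gaudillière [3] study the forests produced by killed walks. Our contribution here is the application to policy rounding and the resulting trade-off. The fact that a walk in a frozen random environment can move against its mean drift goes back to Solomon [13] and motivates our hard instances.

## 2 Preliminaries

The main text treats mixing AMDPs. Appendix A gives the changes for DMDPs.

### 2.1 Bellman Equation

Under Assumption A, any two rows of $(P^\pi)^H$ are within total variation distance $1/2$. By submultiplicativity, any two distributions $\lambda,\lambda'$ satisfy
$$
d_{\rm TV}\big(\lambda^\top(P^\pi)^n,\ \lambda'^\top(P^\pi)^n\big)\le2^{-\lfloor n/H\rfloor}.\tag{1}
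$$
Hence the bias $h^\pi=\sum_{n\ge0}((P^\pi)^nr^\pi-J(\pi)\mathbf 1)$ has span and $\ell_\infty$ norm at most $2H$. It satisfies $r^\pi+(P^\pi-I)h^\pi=J(\pi)\mathbf 1$.

Every policy is unichain, so the Bellman equation has a solution $v^*$ [12, Section 8.4]. We may take $v^*$ to be the bias of a greedy policy. Define the action gaps
$$
\Delta=J^*\mathbf 1+(\hat I-P)v^*-r\ge0 .
$$
Each state has an action with zero gap. Since $(\mu^\pi)^\top(P-\hat I)=0$, we have
$$
\mathrm{loss}(\pi)=(\nu^\pi)^\top\Delta^\pi.\tag{2}
$$

### 2.2 Minimax Formulation

Part (a) of the next lemma is the rounding lemma of [8]. The short proof below uses the value function of the output policy as a comparator, as in Cheng et al. [6].

**Lemma 1.**

*(a) If $\mu_{i,a}=\lambda_i\pi_i(a)$ for a distribution $\lambda$ and a policy $\pi$, then $\mathrm{loss}(\pi)\le\mathrm{Gap}(v,\mu)$ for every $v$.*

*(b) For every policy $\pi$, $\mathrm{Gap}(v^*,\mu^\pi)=\mathrm{loss}(\pi)$.*

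*Proof.* We have $f(v',\mu^{\pi'})=J(\pi')$ for all $v'$ and $\pi'$. Hence $\max_{\mu'}f(v,\mu')\ge J^*$. The vector $h^\pi$ lies in the box and satisfies $f(h^\pi,\mu)=J(\pi)$, which proves (a). For (b), note that $f(v^*,\mu')=J^*-\Delta^\top\mu'$ has maximum $J^*$. ∎

## 3 Lower Bound

In this section we prove Theorem 1. Section 3.1 constructs the instances, and Section 3.2 shows that the uniform policy is nearly optimal. Section 3.3 bounds how long a deterministic policy can avoid the trap. Section 3.4 relates that bound to the number of samples.

### 3.1 Design of Hard Instances

The construction has positive integer parameters $k,m,w$ and a real parameter $L\ge2^m$. Let
$$
\beta=1-1/L,\qquad \ell_y=2^{y-m}L\quad(0\le y\le m).
$$
There is a *cell* $(x,y)$ for each column $x\in\{1,\dots,k\}$ and row $y\in\{0,\dots,m\}$. We call $\ell_y\ge1$ its *scale*.

Every cell contains a *junction* state $u_{x,y}$. Cells with $y<m$ also contain $w$ *switch* states. One further state, the *trap*, is absorbing, and every symbol $u_{k+1,y}$ denotes the trap. The reward is $0$ at the trap and $1$ elsewhere.

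Switches have two actions and all other states have one. The *base dynamics* are as follows, with all remaining probability placed on a self-loop.

- For $y<m$, the junction $u_{x,y}$ moves to a uniformly random switch of its cell.
- At a switch of cell $(x,y)$, the action **climb** moves to $u_{x,y+1}$ with probability $\frac1{15\ell_y}$, and back to $u_{x,y}$ with probability $\frac{14}{15\ell_y}$.
- At the same switch, the action **advance** moves to $u_{x+1,\max(y-1,0)}$ with probability $\frac1{120\ell_y}$.
- The top junction $u_{x,m}$ moves to $u_{x+1,m-1}$ with probability $\frac1{4L}$.

Each switch $s$ has a hidden bit $\theta_s$ specifying which of its two action labels means climb. The family is indexed by $\theta$.

Under the base dynamics the walk never returns to a cell it has left, and it reaches the trap almost surely. Let $T$ be the hitting time of the trap from $u_{1,0}$ under these dynamics.

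To obtain an AMDP, set $L=H/2$. At each step the process follows the base dynamics with probability $\beta$ and otherwise resets to $u_{1,0}$. Coupling the resets verifies Assumption A, because $2(1-2/H)^H\le2e^{-2}<1/2$. The stationary distribution is the normalized $\beta$-discounted occupancy of the base dynamics. Therefore every policy satisfies
$$
J(\pi)=1-\mathbb E^\pi[\beta^T].\tag{3}
$$

Let $\pi_0$ be the uniform policy. The input to the rounding procedure is $(v^*,\mu^{\pi_0})$. Changing $\theta$ only swaps action labels, so the same pair serves for all $\theta$.

### 3.2 Bound on Duality Gap

**Lemma 2.** *$\mathbb E^{\pi_0}[\beta^T]\le2^{m-k}$. Consequently $\mathrm{Gap}(v^*,\mu^{\pi_0})\le2^{m-k}$.*

*Proof.* Let $G(x,y)$ be the value of $\mathbb E^{\pi_0}[\beta^T]$ when the walk starts at $u_{x,y}$. At a switch, the per-step probabilities of moving to the next column and to the next row are $\frac1{240\ell_y}$ and $\frac1{30\ell_y}$. So a cell below the top is left for the next column with probability $1/9$. Ignoring the discount inside the cell gives
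$$
G(x,y)\le\tfrac18G(x+1,\max(y-1,0))+G(x,y+1)\qquad(y<m).
$$
The expected discount while waiting at a top junction is at most $\sum_{n\ge1}\beta^n/(4L)\le1/4$. Hence $G(x,m)\le\frac14G(x+1,m-1)$.

Let $\psi(x,y)=2^{(m-y)-(k+1-x)}$. At the trap we have $G=1\le\psi$. Moving to the next column multiplies $\psi$ by at most $4$, and moving up a row halves it. Induction on decreasing $x$, and within a column on decreasing $y$, gives $G\le\psi$. In particular $G(1,0)\le2^{m-k}$.

The second claim follows from (3), Lemma 1(b) and $J^*\le1$. ∎

### 3.3 Bound on Hitting Time

Fix $\theta$ and a deterministic policy $\sigma$. Call a cell below the top row *blocked* if $\sigma$ chooses advance at fewer than $w/4$ of its switches. Let $B$ be the sum of the scales of all blocked cells.

**Lemma 3.** *$\mathbb E^\sigma[T]\le151\,(6k\ell_0+5B)$.*

*Proof.* We first bound the time spent in one cell of scale $\ell$ below the top. The visit consists of attempts, each being one step from the junction followed by a wait at a switch.

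An attempt at a climb switch takes expected time $1+\ell$ and leaves the cell with probability $1/15$. So there are at most $15$ such attempts in expectation. There is at most one attempt at an advance switch, and it takes expected time $1+120\ell$. Since $\ell\ge1$, the total is at most $151\ell$. A top cell takes expected time $4\ell_m$, so the same bound applies.

Let $s_n$ be the scale of the $n$-th cell visited, with $s_n=0$ once the trap is reached. Set $\Lambda=\sum_n\mathbb Es_n$, which is finite. By the strong Markov property, $\mathbb E^\sigma[T]\le151\Lambda$.

Suppose a fraction $\phi\ge1/4$ of a cell's switches choose advance. The probability of leaving this cell upward is
$$
\frac{(1-\phi)/15}{\phi+(1-\phi)/15}\le\frac16 .
$$
The conditional expectation of $s_{n+1}$ is therefore at most

- $(\frac16\cdot2+\frac56\cdot\frac12)s_n=\frac34s_n$ in an unblocked cell with $0<y<m$;
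- $\frac76\ell_0$ in an unblocked cell of row $0$;
- $\frac12s_n$ in a top cell;
- $2s_n$ in a blocked cell.

In every case it is at most
$$
\tfrac34s_n+\tfrac12\ell_0\,\mathbf 1\{\text{the cell is in row }0\}+\tfrac54s_n\,\mathbf 1\{\text{the cell is blocked}\}.
$$
Each cell is visited at most once, and $s_1=\ell_0$. Summing over $n$ gives
$$
\Lambda\le\ell_0+\tfrac34\Lambda+\tfrac12k\ell_0+\tfrac54B .
$$
Thus $\Lambda\le6k\ell_0+5B$. ∎

### 3.4 Bound on Blocked Cells

**Lemma 4.** *Let $w\ge32m$ and let $\theta$ be uniformly random. If a rounding procedure draws at most $N$ samples in expectation, then its output satisfies $\mathbb EB\le4N/w+k\ell_0$.*

*Proof.* We implement the generative model so that it gives away additional information. To answer a query at a switch $s$ in row $y$, toss a coin with heads probability $1/\ell_y$.

- On tails, the base transition is a self-loop, whichever action was queried.
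- On heads, *reveal* $\theta_s$ and draw the transition from the appropriate conditional law.

This is possible because both actions leave $s$ with probability at most $1/\ell_y$. The reset is then applied using an independent coin. Answers at other states do not depend on $\theta$.

For each query at a switch, the scale times the indicator of heads has conditional expectation $1$. So the total scale of the revealed switches has expectation at most $N$. It follows that cells with more than $w/4$ revealed switches have expected total scale at most $4N/w$.

Now condition on the procedure's randomness and its entire transcript, which determine $\sigma$. Neither the input nor the likelihood of the transcript depends on the unrevealed bits. These bits therefore remain independent and uniform.

In a cell with at least $3w/4$ unrevealed switches, the number of them at which $\sigma$ chooses advance is binomial with mean at least $3w/8$. By Hoeffding's inequality, this cell is blocked with probability at most
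$$
e^{-2(w/8)^2/w}=e^{-w/32}\le2^{-m}.
$$
The scales of all cells below the top sum to at most $kL$. So these cells contribute at most $2^{-m}kL=k\ell_0$ to $\mathbb EB$. ∎

*Proof of Theorem 1 for AMDPs.* Choose
$$
m=\lceil\log_2\kappa\rceil+20,\qquad k=m+\lceil\log_2(1/\delta)\rceil,\qquad w=\Big\lfloor\frac S{2km}\Big\rfloor .
$$
Since $2\le\kappa\le1/\delta$, we have $m\le22\log_2\kappa$ and $k\le35\ln(1/\delta)$.

For small enough $c$, the hypotheses give $2^m\le H/2\le L$ and $S\ge64km^2$. Hence $w\ge32m$ and $w\ge S/(4km)$. The number of states is $k(m(w+1)+1)+1\le2kmw\le S$. By Lemma 2, the gap is at most $\delta$ and $J^*\ge1-\delta$.

Let $\theta$ be uniform and let $N=cSH/(\kappa\log\kappa)$. Take expectations over $\theta$, the procedure, and a walk under its output $\sigma$. Lemmas 3 and 4 give
$$
\frac{2\,\mathbb ET}{L}\le302\Big(11k\,2^{-m}+\frac{20N}{wL}\Big)\le7000\,k\Big(2^{-m}+\frac{8mN}{SH}\Big)\le\frac{\ln(1/\delta)}\kappa .
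$$
In the last step, the first term contributes at most half of the right side because $7000\cdot35\cdot2^{-20}<1/2$. The second does so when $c$ is small enough.

Since $\beta\ge e^{-2/L}$, equation (3) and Jensen's inequality yield
$$
\mathbb E\,\mathrm{loss}(\sigma)\ge\mathbb E[\beta^T]-\delta\ge e^{-2\mathbb ET/L}-\delta\ge\delta^{1/\kappa}-\delta .
$$
Some $\theta$ attains at least this average. ∎

## 4 Spanning Forest Framework

In this section we compare the discounted costs of $\pi$ with those of its roundings. No mixing assumption is needed. We write $\pi(\sigma)=\prod_i\pi_i(\sigma(i))$.

Consider a finite Markov chain. A *tree toward* a vertex $o$ selects one outgoing edge at every other vertex, without forming a cycle. Its weight is the product of its transition probabilities. We use three classical facts.

- **Wilson's theorem** [11, 17]. If $o$ is reachable from every vertex, attaching successive loop-erased walks to $\{o\}$ produces a tree toward $o$ with probability proportional to its weight. The law does not depend on the order of the starting vertices.
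- **Matrix-tree theorem** [4]. For a transition matrix $Q$, the total weight $W_o(Q)$ of trees toward $o$ is the determinant of $I-Q$ with row and column $o$ deleted.
- **Markov chain tree theorem** [1]. If $Q$ has one recurrent class, its stationary distribution is $\nu_o=W_o(Q)/\sum_jW_j(Q)$.

**Lemma 5.** *$\mathrm{Forest}(\pi,z)$ draws at most $Sz/(1-z)$ samples in expectation. For every $c\in\mathbb R^{\mathcal A}$, its output satisfies*
$$
\mathbb E\big[(I-zP^\sigma)^{-1}c^\sigma\big]=(I-zP^\pi)^{-1}c^\pi .
$$

*Proof.* There are at most $S$ walks. Each stops no later than its first move to $\bot$, so each draws at most $z/(1-z)$ samples in expectation.

Following the last-exit pointers erases the loops of a walk. Thus the algorithm is Wilson's algorithm for the chain with transitions $zP^\pi_{ij}$ between states and $1-z$ to $\bot$. Conditional on all the vertices visited, the actions at different steps are independent. A step from $i$ to a state $j$ has action $a$ with probability $\pi_i(a)p_{ij}(a)/P^\pi_{ij}$. A step to $\bot$ has action $a$ with probability $\pi_i(a)$.

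By Wilson's theorem, the final pair $(\sigma,\mathrm{next})$ therefore has probability proportional to
$$
\pi(\sigma)\prod_{i:\,\mathrm{next}(i)=\bot}(1-z)\prod_{i:\,\mathrm{next}(i)\ne\bot}zP^\sigma_{i,\mathrm{next}(i)},\tag{4}
$$
where $\mathrm{next}$ ranges over trees toward $\bot$. By the matrix-tree theorem, the sum of (4) over trees is $\pi(\sigma)\det(I-zP^\sigma)$.

Row $i$ of $I-zP^\sigma$ depends only on $\sigma(i)$. Multilinearity of the determinant then identifies the normalizing constant:
$$
\Pr[\sigma]=\pi(\sigma)\,\frac{\det(I-zP^\sigma)}{\det(I-zP^\pi)} .
$$
Let $M^\sigma$ be $I-zP^\sigma$ with column $s$ replaced by $c^\sigma$, and define $M^\pi$ likewise. Cramer's rule and multilinearity give
$$
\mathbb E\big[(I-zP^\sigma)^{-1}c^\sigma\big]_s=\frac{\sum_\sigma\pi(\sigma)\det M^\sigma}{\det(I-zP^\pi)}=\frac{\det M^\pi}{\det(I-zP^\pi)}=\big[(I-zP^\pi)^{-1}c^\pi\big]_s .\qquad∎
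$$

Independent draws satisfy a one-sided version of this identity at a constant horizon.

**Lemma 6.** *If the actions $\sigma(i)\sim\pi_i$ are independent and $c\ge0$, then entrywise*
$$
\mathbb E\big[(I-\tfrac13P^\sigma)^{-1}c^\sigma\big]\le\tfrac32\,(I-\tfrac12P^\pi)^{-1}c^\pi .
$$

*Proof.* Expand the inverse on the left as a sum over walks, with a factor $1/3$ per step. Decompose each walk from $i_0$ at its last exits. This gives a self-avoiding path $i_0,\dots,i_n$ and one closed walk at each vertex of the path. The closed walks at any vertex have total weight at most $\sum_{t\ge0}3^{-t}=3/2$. Hence
$$
\big[(I-\tfrac13P^\sigma)^{-1}c^\sigma\big]_{i_0}\le\frac32\sum_{n\ge0}2^{-n}\sum_{\substack{i_1,\dots,i_n:\\ i_0,\dots,i_n\text{ distinct}}}P^\sigma_{i_0i_1}\cdots P^\sigma_{i_{n-1}i_n}\,c^\sigma_{i_n}.
$$
The factors in each product depend on distinct states, so taking expectations replaces $\sigma$ by $\pi$. All terms are nonnegative, and dropping the distinctness condition proves the claim. ∎

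## 5 Rounding for Mixing AMDPs

In this section we apply the framework to mixing AMDPs. Section 5.1 proves Theorem 2 by conditioning on a single root. Section 5.2 proves Theorem 3 by using a smaller $z$.

### 5.1 Lossless Rounding

*Proof of Theorem 2 for AMDPs.* Call $i$ a *root* if $\mathrm{next}(i)=\bot$. Once drawn, such a pointer is never overwritten. Set $1-z=1/(4SH)$. Run $\mathrm{Forest}(\pi,z)$, restarting from scratch whenever a second root appears.

*Number of samples.* Consider a run that is not aborted. To compute the probability that $i$ is a root, we may start the first walk at $i$. Then $i$ is a root exactly when this walk moves to $\bot$ from $i$. This has probability $(1-z)\sum_nz^n[(P^\pi)^n]_{ii}$.

By (1), $[(P^\pi)^n]_{ii}\le\nu^\pi_i+2^{-\lfloor n/H\rfloor}$. So the expected number of roots is at most $1+2SH(1-z)=3/2$. There is always at least one root, so each attempt succeeds with probability at least $1/2$.

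An attempt ends by its second move to $\bot$, and thus draws at most $2/(1-z)=8SH$ samples in expectation. Wald's identity bounds the total by $16SH$.

*Law of the output.* Restricting (4) to a single root shows that $\Pr[\sigma]$ is proportional to $\pi(\sigma)\sum_jW_j(P^\sigma)$. The polynomial $W_j$ is linear in each row other than row $j$, and does not involve row $j$. Hence the normalizing constant is $\sum_jW_j(P^\pi)$. The Markov chain tree theorem now gives
$$
\mathbb E\mu^\sigma_{i,a}=\frac{\sum_\sigma\pi(\sigma)\,W_i(P^\sigma)\,\mathbf 1\{\sigma(i)=a\}}{\sum_jW_j(P^\pi)}=\frac{\pi_i(a)\,W_i(P^\pi)}{\sum_jW_j(P^\pi)}=\mu^\pi_{i,a}.\qquad∎
$$

### 5.2 Rounding with Fewer Samples

*Proof of Theorem 3 for AMDPs.* Let $z=2^{-(\kappa-1)/H}$ and let $\sigma$ be the output of $\mathrm{Forest}(\pi,z)$. By Lemma 5, the expected number of samples is at most
$$
\frac S{z^{-1}-1}\le\frac{SH}{(\kappa-1)\ln2}\le\frac{3SH}\kappa .
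$$
Define $d_n=(\nu^\pi)^\top(P^\sigma)^n\Delta^\sigma\ge0$. We have $1-z\ge1-2^{-1/H}\ge1/(2H)$. Lemma 5, the stationarity of $\nu^\pi$ and (2) give
$$
\sum_{n\ge0}z^n\,\mathbb Ed_n=\frac{\mathrm{loss}(\pi)}{1-z}\le2H\delta .\tag{5}
$$
If $\kappa\ge3H$, then $z\le1/3$. For independent draws, Lemma 6 then bounds the left side of (5) by $3\delta\le2H\delta$. The rest of the proof uses only this upper bound, so it covers both roundings.

Let $g=\frac1H\sum_{n<H}(P^\sigma)^n\Delta^\sigma\ge0$. Telescoping gives
$$
g=J^*\mathbf 1-\frac1H\sum_{n<H}(P^\sigma)^nr^\sigma+\frac{v^*-(P^\sigma)^Hv^*}H\le3\cdot\mathbf 1 .
$$
By (2), $\mathrm{loss}(\sigma)=(\nu^\sigma)^\top g$. Apply (1) to the policy $\sigma$ and the distributions $\nu^\sigma,\nu^\pi$. For every integer $b\ge1$ this gives
$$
\mathrm{loss}(\sigma)\le\frac1H\sum_{n=(b-1)H}^{bH-1}d_n+3\cdot2^{-(b-1)} .
$$
In this sum $z^{-n}\le2^{(\kappa-1)b}$. So (5) implies
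$$
\mathbb E\,\mathrm{loss}(\sigma)\le2\delta\,2^{(\kappa-1)b}+6\cdot2^{-b}.
$$
Let $\epsilon=\delta^{1/\kappa}$. If $\epsilon>1/2$, the theorem is trivial. Otherwise take $b=\lfloor\log_2(1/\epsilon)\rfloor$, which makes the right side at most $2\epsilon+12\epsilon$. ∎

## 6 Conclusion

The rounding lemmas of [8] cannot be strengthened to produce deterministic policies without samples, unless the duality gap is exponentially small in the horizon. Keeping their linear guarantee takes $\Theta(SH)$ samples, and smaller budgets give only a power of the gap. We close with three open problems.

*The remaining logarithm.* The factor $\log\kappa$ in Theorem 1 is the number of rows among which the states are divided. We do not know whether a procedure that adapts to the time scales of the chain can save this factor.

*Rounding particular iterates.* Our hard input is a valid approximate saddle point, but we have not shown that SMD produces it. It remains open whether the actual output of SMD can be rounded without samples at a polynomial loss.

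*Uniformly near-optimal policies.* Remark 1 shows that lossless rounding still needs $\Omega(SH)$ samples when $\pi$ is nearly optimal from every state. The best loss achievable with fewer samples under this stronger promise is unknown to us.

## Appendix A: DMDPs

This appendix proves the discounted cases of Theorems 1–3.

### A.1 Duality Gap

Let $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi\in[0,H]^{\mathcal S}$, and let $v^*$ be the optimal value vector. Set $\Delta=(\hat I-\gamma P)v^*-r\ge0$. Then $v^*-v^\pi=(I-\gamma P^\pi)^{-1}\Delta^\pi$, so (2) still holds.

For $\mu_{i,a}=\lambda_i\pi_i(a)$ and arbitrary $v',\pi',\mu'$, we have
$$
f(v',\mu^{\pi'})=J(\pi'),\qquad f(v^\pi,\mu)=J(\pi),\qquad f(v^*,\mu')=J^*-\Delta^\top\mu' .
$$
Hence Lemma 1 holds with the same proof, using $v^\pi$ in place of $h^\pi$.

### A.2 Lower Bound

*Proof of Theorem 1 for DMDPs.* Use the base dynamics of Section 3.1 without resets. Take $L=H$, $\gamma=\beta$ and the initial state $u_{1,0}$. Equation (3) holds by the definition of $J$. Lemmas 2–4 are unchanged, and the final calculation used only $L\ge H/2$. ∎

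**Remark 1.** Rounding with a constant-factor loss needs $\Omega(SH)$ samples even if $\pi$ is nearly optimal from every state. Let $1\le\ell\le H$ and $\delta\le\ell/H$. Take $w$ switches with $q$ uniform on them, an absorbing safe state, and a trap. The reward is $1$ except at the trap. At each switch, one action moves to the safe state with probability $1/\ell$. The other moves to the trap with probability $p=\delta/\ell$. Otherwise the state stays put, and the action labels are hidden as before.

The uniform policy has loss at most $\delta$ from every state. Choosing the wrong action at a switch gives loss $\gamma p/(1-\gamma+\gamma p)\ge pH/4$ from that switch. By the argument of Lemma 4, a procedure drawing $w\ell/2$ samples reveals at most half of the bits in expectation. It is therefore wrong on at least a quarter of the switches in expectation, and its expected loss is at least $\delta H/(16\ell)$.

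### A.3 Rounding to Deterministic Policies

*Proof of Theorem 2 for DMDPs.* Run $\mathrm{Forest}(\pi,\gamma)$, which draws at most $SH$ samples in expectation. Apply Lemma 5 with $c$ the indicator of $(i,a)$, and multiply by $(1-\gamma)q^\top$. This gives $\mathbb E\mu^\sigma_{i,a}=\mu^\pi_{i,a}$. ∎

*Proof of Theorem 3 for DMDPs.* Run $\mathrm{Forest}(\pi,z)$ with $z=\gamma^\kappa$. The expected number of samples is at most $S/(\gamma^{-\kappa}-1)\le SH/\kappa$.

Let $d_n=q^\top(P^\sigma)^n\Delta^\sigma\ge0$. We claim that
$$
(1-\gamma)\sum_{n\ge0}z^n\,\mathbb Ed_n\le\tfrac32\delta .\tag{6}
$$
For the forest, this follows from Lemma 5, equation (2) and $z\le\gamma$. For independent draws with $\kappa\ge3H$, it follows from Lemma 6, since $z\le1/3$ and $\gamma\ge1/2$.

Let $\epsilon=\delta^{1/\kappa}$, and let $n_0\ge0$ be the least integer with $\gamma^{n_0}\le\epsilon$. By (2), $\mathrm{loss}(\sigma)=(1-\gamma)\sum_n\gamma^nd_n$. The terms with $n\ge n_0$ sum to
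$$
(1-\gamma)\gamma^{n_0}q^\top(P^\sigma)^{n_0}(v^*-v^\sigma)\le\epsilon .
$$
For $n<n_0$ we have $\gamma^n>\epsilon$, and so $\gamma^n\le\epsilon^{1-\kappa}z^n$. By (6), these terms contribute at most $\frac32\epsilon^{1-\kappa}\delta=\frac32\epsilon$ in expectation. Thus $\mathbb E\,\mathrm{loss}(\sigma)\le\frac52\,\delta^{1/\kappa}$. ∎
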